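# The Limits of the Differential Equation Approach to the Most-Informative Boolean Function and Hellinger Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gohari and Nair bound entropy production on the hypercube by any solution of a finite-dimensional functional inequality, and observe that a largest solution exists. We study how large it is. For Shannon entropy, it equals the Takagi function times an explicit logarithm up to an absolute additive constant, and so does the true dimension-free optimum. For the Hellinger entropy, its low-entropy limit is given by the Gaussian isoperimetric profile. Hence no solution proves the balanced Hellinger inequality at any correlation in $(0,1)$, and the best solution loses exactly a factor $\sqrt{2/\pi}$ as the noise vanishes. The balanced low-entropy constant does not improve if the induction keeps the entire law of the posterior's magnitude. Finally, the approach is known to be sharp for balanced functions under Shannon entropy, and we show that it is not sharp for any Tsallis order in $(0,1)$.

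## I. Introduction

Let $\mathbf X$ be uniform on $\{-1,1\}^n$, and let $\mathbf Y$ be its image under a binary symmetric channel with crossover probability $p=(1-\rho)/2$. Write $T_\rho f(\mathbf y)=\mathbb E[f(\mathbf X)\mid \mathbf Y=\mathbf y]$. For balanced $f:\{-1,1\}^n\to\{-1,1\}$, the most-informative Boolean function conjecture [2] and the Hellinger conjecture [3] both assert that
$$\mathbb E\,h(T_\rho f)\ge h(\rho),\tag{1}$$
with $h_S(u)=H_2(\frac{1+u}2)$ and $h_H(u)=\sqrt{1-u^2}$ respectively. Dictators give equality.

Chen, Gohari and Nair [1] proposed to differentiate the left side along the noise, and to bound the derivative by a function $\psi$ of the mean and the current entropy. The usable functions form a class, $\Psi_S$ or $\Psi_H$, with a pointwise largest member, $\psi_S^*$ or $\psi_H^*$. These maximal elements measure what the approach can prove. Neither is identified in [1], and the authors state that they have no conjecture for $\psi_H^*$ [1, Remark 7].

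Both conjectures have since been proved. The Shannon case was settled by this approach in [4] and [5], and by other methods in [6]–[8]. The Hellinger case was settled in [9], after its low-noise limit was proved in [10]. The proof in [9] combines an asymmetric induction at fixed noise with a spectral argument, and does not go through $\Psi_H$. Earlier, Chen and Nair [11] had obtained the balanced Hellinger inequality up to a factor $\sqrt{2/\pi}$, by an induction related to Bobkov's two-point inequality [12]. To our knowledge, it has remained open whether some member of $\Psi_H$ gives the sharp bound, and how large $\psi_S^*$ is at biased means.

In this paper we prove the following.

- For a bit with probability $m$ and conditional entropy $b$, $\psi_S^*$ equals $2\tau(m)\ell(b)$ up to an absolute additive constant. Here $\tau$ is the Takagi function and $\ell(b)\sim\log_2(1/b)$. At every biased mean and small enough $b$, this improves the bounds of [4], [5], and no dimension-free bound is better by more than a constant.
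- As $b\to0$, $b\,\psi_H^*$ converges to a multiple of the squared Gaussian isoperimetric profile. The approach therefore cannot prove (1) for $h_H$ at any $\rho\in(0,1)$. Its loss as $\rho\to1$ is exactly $\sqrt{2/\pi}$.
- The same low-entropy constant limits every induction of this type that keeps the mean and arbitrarily many even statistics of the posterior.
- The approach fails to give (1) whenever $h$ has a power singularity of order $\beta\in(0,1)$ at $\pm1$. Shannon entropy is thus an endpoint of its range in the Tsallis family.

Section II sets up the framework and treats Shannon entropy. Section III treats the Hellinger conjecture and its relatives. The longer proofs are in Section IV.

**Notation.** $H_2$ is the binary entropy in bits and $J=H_2'$. The vector $\mathbf X^i$ is $\mathbf X$ with coordinate $i$ flipped. For a mean $a\in(-1,1)$ we write $m=(1+a)/2$ and $\bar m=\min(m,1-m)$. We set
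$$\tau(x)=\sum_{k\ge0}2^{-k}\operatorname{dist}(2^kx,\mathbb Z),\qquad \ell(b)=\log_2\frac{\log_2(2/b)}{b}\quad(0<b\le1).$$
With $\varphi,\Phi$ the standard normal density and distribution function, let $\mathcal I(a)=2\varphi(\Phi^{-1}(m))$. Then $\mathcal I(0)=\sqrt{2/\pi}$, $\mathcal I(\pm1)=0$ and $\mathcal I\,\mathcal I''=-1$.

## II. The framework and the Shannon entropy

An *entropy* is an even, continuous, strictly concave function $h$ on $[-1,1]$ that is $C^1$ on $(-1,1)$ and vanishes at $\pm1$. Define
$$c(u,w)=\tfrac12(u-w)\big(h'(w)-h'(u)\big),\qquad D_h=\{(a,b):|a|<1,\ 0<b\le h(a)\}.$$
The *state* of a finitely valued random variable $U\in(-1,1)$ is $z_U=(\mathbb EU,\mathbb Eh(U))\in D_h$.

**Definition 1** ([1]). $\Psi_h$ is the class of functions $\psi:D_h\to[0,\infty)$ that are even in $a$, vanish when $b=h(a)$, and satisfy
$$\psi\Big(\frac{z_U+z_W}2\Big)\le\frac{\psi(z_U)+\psi(z_W)}2+\mathbb E\,c(U,W)\tag{2}$$
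for every finitely valued pair $(U,W)$. We write $\psi_h^*$ for the pointwise supremum of $\Psi_h$.

For $h_S$ (in the variable $m$) and $h_H$, these are the classes of [1]. The restriction there to five atoms is equivalent by Carathéodory's theorem [1, Remark 2].

For $d:\{-1,1\}^n\to(-1,1)$, define the entropy production and its dimension-free optimum by
$$\mathcal E(d)=\sum_{i=1}^n\mathbb E\,c\big(d(\mathbf X),d(\mathbf X^i)\big),\qquad \Gamma_h(z)=\inf\{\mathcal E(d): n\ge0,\ z_{d(\mathbf X)}=z\}.$$
If $d_\pm$ are the two sections of $d$ in one coordinate, then $\mathcal E(d)=\frac12\mathcal E(d_+)+\frac12\mathcal E(d_-)+\mathbb E\,c(d_+,d_-)$. Induction on $n$, as in [1, Theorem 2], gives
$$\psi_h^*\le\Gamma_h.\tag{3}$$
Lemma 2 below shows that $\Gamma_h$ is finite. Taking suprema in (2) then shows $\psi_h^*\in\Psi_h$.

For a nonconstant Boolean $f$, the function $r(t)=\mathbb Eh(T_{e^{-2t}}f)$ has derivative $\mathcal E(T_{e^{-2t}}f)\ge\psi(\mathbb Ef,r(t))$. The best lower bound that the approach gives for the left side of (1) is therefore
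$$R_h(\rho)=\sup\Big\{x\in[0,h(0)]:\ \int_0^x\frac{db}{\psi(0,b)}\le\frac12\ln\frac1\rho\ \text{ for some }\psi\in\Psi_h\Big\},$$
where $\psi(0,\cdot)$ is required to be measurable.

The noisy dictator $ux_1$ has production $\eta_h(h(u)):=2u|h'(u)|$ for $0\le u<1$. Hence $\psi_h^*(0,b)\le\eta_h(b)$. In particular, $\eta_H(b)=2(1-b^2)/b$.

**Lemma 1.** If $\limsup_{b\to0}\psi_h^*(0,b)/\eta_h(b)<1$, then $R_h(\rho)<h(\rho)$ for every $\rho\in(0,1)$.

*Proof.* For some $\theta<1$ and $b_0>0$, the function $\psi_h^*(0,\cdot)$ is bounded by the function $\bar\psi$ that equals $\theta\eta_h$ on $(0,b_0]$ and $\eta_h$ elsewhere. Substituting $b=h(u)$ gives $\int_0^{h(\rho)}db/\eta_h=\frac12\ln\frac1\rho$. So $\int_0^xdb/\bar\psi>\frac12\ln\frac1\rho$ for some $x<h(\rho)$, and $R_h(\rho)\le x$. ∎

The $k$th term of $\tau$ is 1-Lipschitz with values in $[0,2^{-k-1}]$. Summing over $k$ gives
$$\tau\le1,\qquad \tau(m)\le3\bar m\log_2\frac1{\bar m}\le 3H_2(m),\qquad|\tau(x)-\tau(y)|\le3|x-y|^{1/2}.\tag{4}$$
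It is classical that $\tau$ describes the edge boundary of lexicographic sets; see [14], [15]. These sets give our first test functions.

**Lemma 2.** Let $(a,b)\in D_h$, and let $p\in(0,\frac12]$ satisfy $h(1-2p)\le b/2$. Then
$$\Gamma_h(a,b)\le2\tau(m)\Big(|h'(1-2pm)|+|h'(1-2p(1-m))|\Big).$$

*Proof.* Let $\xi$ be uniform on $[0,1)$. Let $d_0$ be the conditional mean of $2\cdot\mathbf 1\{\xi<m\}-1$ given the first $n$ binary digits of $\xi$. It has mean $a$, is monotone in each digit, and equals $\pm1$ at all but at most one vertex. The integral over $[0,m]$ of the sign of digit $k+1$ has absolute value $2^{-k}\operatorname{dist}(2^km,\mathbb Z)$. Hence
$$\sum_i\mathbb E|d_0(\mathbf X)-d_0(\mathbf X^i)|\le4\tau(m).\tag{5}$$

Put $d_q=(1-q)d_0+qa$. For large $n$ we have $\mathbb Eh(d_p)\le h(1-2p)+2^{-n}h(0)\le b$, while $\mathbb Eh(d_1)=h(a)\ge b$. So some $q\in[p,1]$ gives $d_q$ the state $(a,b)$.

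The values of $d_q$ lie in $[-1+2pm,\,1-2p(1-m)]$. The oscillation of $h'$ on this interval is the bracket in the statement, and $c(u,w)$ is at most $\frac12|u-w|$ times that oscillation. Now apply (5). ∎

### A. The maximal element for Shannon entropy

**Theorem 3.** There is an absolute constant $C$ such that, for all $m\in(0,1)$ and $0<b\le H_2(m)$,
$$2\tau(m)\ell(b)-C\ \le\ \psi_S^*(a,b)\ \le\ \Gamma_S(a,b)\ \le\ 2\tau(m)\ell(b)+C.$$

The proof is in Section IV-A.

**Remark 1.** Fix $m\neq\frac12$ and let $b\to0$. The coefficient of $\log_2(1/b)$ is $2\bar m$ in the production bound of [4], and $4m(1-m)$ in that of [5]. Theorem 3 gives the optimal coefficient $2\tau(m)$. It is strictly larger, because $2m(1-m)=\sum_k4^{-k}\operatorname{dist}(2^km,\mathbb Z)$. The ratio $2\tau(m)/(4m(1-m))$ exceeds $k/2$ at $m=2^{-k}$.

Lexicographic functions are optimal at low noise in each fixed dimension [2], [16]. Integrating Theorem 3 gives an estimate that is uniform in the dimension and the mean.

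**Corollary 4.** For $m\in2^{-n}\mathbb Z\cap(0,1)$ and $0<p\le\frac12$,
$$\min_{f:\ \Pr(f=1)=m}H(f(\mathbf X)\mid\mathbf Y)=2\tau(m)\,p\log_2\frac1p+O(p),$$
with an absolute implied constant.

*Proof.* We may assume that $p$ is below an absolute constant. Write $\rho=e^{-2t}$, so that $p=t+O(t^2)$, and assume $L=\log_2(1/t)\ge4$.

Since $r$ increases and $\ell$ decreases, Theorem 3 gives $r(t)\ge t\,(2\tau(m)\ell(r(t))-C)$. If $r(t)\le2tL$, then $\ell(r(t))\ge\ell(2tL)\ge L-2$, and the lower bound follows. If $r(t)>2tL$, it follows from $\tau\le1$.

For the upper bound, take the lexicographic function. Passing from $\mathbf X$ to $\mathbf Y$ one coordinate at a time and using (5) gives $\Pr(f(\mathbf X)\ne f(\mathbf Y))\le2\tau(m)p$. Fano's inequality completes the proof. ∎

## III. The Hellinger Conjecture

For $h_H$, the maximal element falls short of the dictator.

**Theorem 5.** The following hold.

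1. The function $\big(2\mathcal I(a)^2/b-4b/\pi\big)_+$ belongs to $\Psi_H$.
2. For every $a\in(-1,1)$, $\ \lim_{b\to0}b\,\psi_H^*(a,b)=2\,\mathcal I(a)^2$.
3. For every $b\in(0,1)$, $\ \psi_H^*(0,b)<2(1-b^2)/b$.

The proof is in Section IV-B. Part 1 is a differential counterpart of the bound of Chen and Nair [11]. The main new content is the converse in parts 2 and 3. Part 3 shows that the loss occurs at every entropy level, so starting from a randomized bit does not avoid it.

**Corollary 6.** For every $\rho\in(0,1)$,
$$\sqrt{1-\rho^{4/\pi}}\ \le\ R_H(\rho)\ <\ \sqrt{1-\rho^2},\qquad\text{and}\qquad\lim_{\rho\to1}\frac{R_H(\rho)}{\sqrt{1-\rho^2}}=\sqrt{\frac2\pi}.$$

*Proof.* At $a=0$, the function in part 1 is $\frac4\pi(1-b^2)/b$. Integrating its reciprocal gives the lower bound. By part 2, $\psi_H^*(0,b)/\eta_H(b)\to2/\pi$, so Lemma 1 gives the strict inequality.

Part 2 also gives $\psi_H^*(0,b)\le(\frac4\pi+o(1))/b$. Hence $R_H(\rho)^2\le(\frac4\pi+o(1))\ln\frac1\rho$ as $\rho\to1$, which matches the lower bound. ∎

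Thus the largest $\kappa$ for which the approach proves $\mathbb Eh_H(T_\rho f)\ge\sqrt{1-\rho^\kappa}$, for all balanced $f$ and all $\rho$, is $4/\pi$. The true value is $2$ [9].

### A. Keeping more statistics

One might try to repair the induction by recording more than one entropy. The following class allows all even statistics at once. We write $\nu_U$ for the law of $U$.

**Definition 2.** A *sign-blind potential* is a real functional $V$ on the finitely supported laws on $(-1,1)$ with the following properties.

- $V(\nu_U)$ depends only on $\mathbb EU$ and the law of $|U|$.
- $V$ vanishes on point masses.
- For every finitely valued pair $(U,W)$, with $c$ the cost of $h_H$,
$$V\big(\tfrac12\nu_U+\tfrac12\nu_W\big)\le\tfrac12V(\nu_U)+\tfrac12V(\nu_W)+\mathbb E\,c(U,W).$$

The induction behind (3) gives $\mathcal E(d)\ge V(\nu_{d(\mathbf X)})$. Every member of $\Psi_H$ defines such a potential.

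**Theorem 7.** For every $K>4/\pi$ and all sufficiently small $b>0$, there is a function $d$ on a hypercube with state $(0,b)$ such that $V(\nu_{d(\mathbf X)})\le K/b$ for every sign-blind potential $V$.

The proof is in Section IV-C. So no such potential certifies $\mathcal E(d)\ge K/b$ for all balanced $d$ of small entropy $b$, while the dictator rate is asymptotic to $2/b$. This is consistent with the use of asymmetric quantities in [9], [10].

### B. Other entropies

**Theorem 8.** Let $h$ be an entropy with $|h'(1-x)|\sim Ax^{\beta-1}$ as $x\to0$, where $A>0$ and $0<\beta<1$. Then
$$\limsup_{b\to0}\frac{\psi_h^*(0,b)}{\eta_h(b)}<1.$$
Consequently $R_h(\rho)<h(\rho)$ for every $\rho\in(0,1)$.

The proof is in Section IV-D.

**Remark 2.** The hypothesis holds for the Tsallis and Rényi entropies of every order $\beta\in(0,1)$. For Tsallis orders in $[\frac12,1)$, inequality (1) is nevertheless true [17]. At order one, [4, Theorem 7.1] gives $\psi_S^*(0,b)=\eta_S(b)$ for all $b$. So the approach is sharp for balanced functions at Shannon entropy and at no smaller order.

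## IV. Proofs

### A. Proof of Theorem 3

**Step 1: The upper bound.** Put $L=\log_2(2/b)\ge1$ and $p=b/(16L)=2^{-\ell(b)-4}$. Then
$$H_2(p)\le p\Big(\log_2\frac1p+2\Big)=\frac{b}{16L}\,(5+L+\log_2L)\le\frac b2.$$
For $v\le\frac12$ we have $|h_S'(1-2v)|=\frac12J(v)\le\frac12\log_2\frac1v$. Lemma 2 therefore gives
$$\Gamma_S(a,b)\le2\tau(m)(\ell(b)+4)+\tau(m)\log_2\frac1{m(1-m)}.$$
The last term is bounded by (4). The middle inequality of the theorem is (3).

**Step 2: A bound on the cost.** In the rest of this proof we use $m$ in place of $a$. Consider a pair whose two states are $(m\pm\Delta/2,b_\pm)$, with $\Delta>0$, and put $b=(b_++b_-)/2$. We use the known bound
$$\mathbb E\,c(U,W)\ge\Delta\,\Lambda(b/\Delta).\tag{6}$$
Here $\Lambda(y)=J(v)$, where $v\in(0,\frac12)$ solves $H_2(v)=y(1-2v)$. It comes from [1, Theorem 4 and appendices] and is contained in [4, Theorem 3.1].

With $\lambda=J(v)$, we have $1-2v=v(2^\lambda-1)$ and $H_2(v)=v\lambda-\log_2(1-v)\ge v(\lambda+1)$. Thus $2^\lambda\ge1+(\lambda+1)/y$. This gives $2^\lambda\ge1+1/y$, and hence $\lambda+1\ge\log_2(2/y)$. Substituting back,
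$$\Lambda(y)\ge\log_2(1+1/y)\quad(y>0),\qquad\Lambda(y)\ge\ell(y)\quad(0<y\le1).\tag{7}$$

**Step 3: The construction.** Boros [13] proved that, for all real $x$ and $\delta\ge0$,
$$\tau(x)-\tfrac12\tau(x-\delta)-\tfrac12\tau(x+\delta)\le\delta.\tag{8}$$
The cost (6) is only quadratic for small $\Delta$, so $\tau$ must be smoothed. We smooth it at many scales and give each scale its own entropy cutoff.

Fix a target entropy $\varepsilon\in(0,1]$ and let $N=\lfloor\ell(\varepsilon)\rfloor-10$. If $N\le0$, the lower bound at $b=\varepsilon$ holds with $C=22$, so assume $N\ge1$. Let $Z$ have density $(1-|z|)_+$. For $1\le i\le N$, define
$$\theta_i=2^{i/4},\qquad\tau_i(m)=\mathbb E\,\tau(m+Z/\theta_i)-3\theta_i^{-1/2},\qquad g_i(m,b)=2\Big(\tau_i(m)-\frac b{\varepsilon\theta_i}\Big)_+ .$$
Let $\psi=\sum_{i=1}^Ng_i$.

By (4), $\tau-6\theta_i^{-1/2}\le\tau_i\le\tau$. Hence
$$\psi(m,\varepsilon)\ge2N\tau(m)-14\sum_{i\ge1}2^{-i/8}\ge2\tau(m)\ell(\varepsilon)-180.$$
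It remains to show that $\psi\in\Psi_S$. It is nonnegative and invariant under $m\mapsto1-m$. Put $y_0=2^{N/2}\varepsilon$. Then
$$y_0^2\le2^{-10}\,\varepsilon\log_2(2/\varepsilon)\le2^{-9},\tag{9}$$
so $\varepsilon\theta_i\le y_0<1/16$. By (4), every $g_i$ vanishes at $b=H_2(m)$.

**Step 4: Verifying (2).** By averaging, $\tau_i$ satisfies (8). Also, by (8),
$$\tau_i''(m)=\theta_i^2\big(\tau(m+1/\theta_i)+\tau(m-1/\theta_i)-2\tau(m)\big)\ge-2\theta_i.$$
Therefore
$$2\tau_i(m)-\tau_i(m-\Delta/2)-\tau_i(m+\Delta/2)\le\Delta\min(1,\theta_i\Delta).$$

Consider the *defect* $g_i(m,b)-\frac12g_i(m+\Delta/2,b_+)-\frac12g_i(m-\Delta/2,b_-)$. If $g_i(m,b)=0$, it is nonpositive. Otherwise $b<\varepsilon\theta_i$, and since the term linear in $b$ cancels, the defect is at most $\Delta\min(1,\theta_i\Delta)$. In both cases it is at most $\Delta\min(1,\theta_i^2\varepsilon\Delta/b)$.

This settles the case $\Delta=0$. For $\Delta>0$, put $y=b/\Delta$. By (6), it suffices to prove
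$$S(y):=\sum_{j=0}^{N-1}\min\big(1,\,2^{-j/2}y_0/y\big)\le\Lambda(y).$$
We use (7) and $\sum_{j\ge0}2^{-j/2}<4$ in three cases.

- If $y\le\varepsilon$, then $S(y)\le N\le\ell(\varepsilon)\le\ell(y)$.
- If $\varepsilon<y<y_0$, then $S(y)\le2\log_2(y_0/y)+5$. By (9), this is at most $\log_2\big(\varepsilon\log_2(2/\varepsilon)/y^2\big)$. That is at most $\ell(y)$, because $x\log_2(2/x)$ increases on $(0,\frac12)$.
- If $y\ge y_0$, then $yS(y)\le4y_0\le y_0\log_2(1+1/y_0)\le y\log_2(1+1/y)$.

Thus $\psi\in\Psi_S$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B. Proof of Theorem 5

Here $D_H$ is the upper half of the unit disc. For $z_i=(a_i,b_i)$, put
$$k(z_1,z_2)=\frac{|z_1-z_2|^2}4\Big(\frac1{b_1}+\frac1{b_2}\Big).$$
By [1, Lemma 8],
$$\mathbb E\,c(U,W)\ge k(z_U,z_W),\quad\text{with equality when $U$ and $W$ are constant.}\tag{10}$$

**Step 1: Proof of part 1.** Let $(a,b)$ be the midpoint of $z_1$ and $z_2$, and let $\delta=|a_1-a_2|/2$. Bobkov's two-point inequality [12] states that
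$$2\mathcal I(a)\le\sqrt{\mathcal I(a_1)^2+\delta^2}+\sqrt{\mathcal I(a_2)^2+\delta^2}.$$
By Cauchy–Schwarz,
$$\frac{2\mathcal I(a)^2}b\le\frac{\mathcal I(a_1)^2+\delta^2}{b_1}+\frac{\mathcal I(a_2)^2+\delta^2}{b_2}.$$
With (10), this shows that $2\mathcal I(a)^2/b$ satisfies (2). Subtracting a linear function and taking the positive part preserve (2).

The boundary condition requires $g(a):=\frac2\pi(1-a^2)-\mathcal I(a)^2\ge0$. We have $g(0)=g'(0)=g(1)=0$. Moreover, $g''=2-\frac4\pi-2\mathcal I'^2$ is positive at $0$ and decreasing on $[0,1)$. So $g$ is first convex and then concave on $[0,1]$, which gives $g\ge0$.

**Step 2: Pairs for which (10) is tight.** As in [1, Theorem 4], we mix one pair of values with a common part.

**Lemma 9.** Let $z_1\ne z_2$ have positive second coordinates. Suppose that they lie on the unit circle, or on a circle with center $(\mu,0)$ and radius $\lambda<1-|\mu|$. Then every $\psi\in\Psi_H$ satisfies
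$$\psi\Big(\frac{z_1+z_2}2\Big)\le\frac{\psi(z_1)+\psi(z_2)}2+k(z_1,z_2).$$

*Proof.* On the unit circle, take $U$ and $W$ constant.

In the other case, $a_1\ne a_2$. Move the center slightly along the perpendicular bisector of $z_1z_2$ to a point $o$ of height $\sigma>0$. For small $\sigma$, the new radius $\lambda'$ satisfies $|o|+\lambda'<1$, and $\sigma<\min(b_1,b_2)$.

Then $(z_i-o)/\lambda'=(u_i,h_H(u_i))$ for some $u_i\in(-1,1)$. The point $o/(1-\lambda')$ lies on a horizontal chord of the upper semicircle, so it is the state of a two-valued variable $Z$. Let $(U,W)=(u_1,u_2)$ with probability $\lambda'$, and $(U,W)=(Z,Z)$ otherwise. The two states are $z_1$ and $z_2$, and
$$\mathbb E\,c(U,W)=\frac{|z_1-z_2|^2}4\Big(\frac1{b_1-\sigma}+\frac1{b_2-\sigma}\Big).$$
Apply (2) and let $\sigma\to0$. ∎

**Step 3: Proof of part 2.** Define $B\ge0$ by $2B(a)^2=\limsup_{b\to0}b\,\psi_H^*(a,b)$. By part 1, it suffices to prove $B\le\mathcal I$.

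Apply Lemma 2 with $p=b^2/16$, using $|h_H'(1-2v)|\le1/(2\sqrt v)$ for $v\le\frac12$. This gives $b\,\psi_H^*(a,b)\le8\tau(m)/\sqrt{\bar m}$. By (4), $B$ is bounded and tends to $0$ at $\pm1$.

Fix $\delta>0$ with $a\pm\delta\in(-1,1)$, and fix $s_\pm>0$ with $s_++s_-=1$. Consider the circle centered on the horizontal axis through the two points $(a\pm\delta,2s_\pm b)$. As $b\to0$, it tends to the circle with diameter $[a-\delta,a+\delta]$. So Lemma 9 applies for small $b$, and it yields
$$B(a)^2\le\frac{B(a+\delta)^2+\delta^2}{4s_+}+\frac{B(a-\delta)^2+\delta^2}{4s_-}.$$
Optimizing over $s_\pm$ gives
$$B(a)\le\tfrac12\sqrt{B(a+\delta)^2+\delta^2}+\tfrac12\sqrt{B(a-\delta)^2+\delta^2}.\tag{11}$$

This is Bobkov's inequality again. The maximality of $\mathcal I$ among its continuous solutions that vanish at $\pm1$ goes back to [12]. Since $B$ is not known to be continuous, we argue directly.

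Fix $R>1$ and put $G(a)=R^2\mathcal I(a/R)$. This function is smooth and positive on $[-1,1]$, and $GG''=-R^2$. Suppose that $K=\sup B/G>1$. The supremum is finite, and it equals the supremum over some compact interval $A\subset(-1,1)$. Uniformly on $A$,
$$\tfrac12\sum_\pm\sqrt{G(a\pm\delta)^2+\delta^2}=G(a)-\frac{R^2-1}{2G(a)}\,\delta^2+o(\delta^2).$$
For a small fixed $\delta$, this is at most $\theta G(a)$ on $A$, for some $\theta<1$. Inserting $B\le KG$ and $\delta\le K\delta$ in (11) gives $B\le\theta KG$ on $A$, a contradiction. Hence $B\le G$. Now let $R\to1$.

**Step 4: Proof of part 3.** For $z=(a,b)$, write $s=s(z)=1-|z|^2$ and $Q(z)=2s/b$. For $v=(v_1,v_2)$ with $|v_2|<b$, direct expansion gives
$$k(z+v,z-v)+\frac{Q(z+v)+Q(z-v)}2-Q(z)=\frac{2v_2\,(s\,v_2+2b\,z\cdot v)}{b\,(b^2-v_2^2)}.\tag{12}$$
Fix $b_0\in(0,1)$. Put $a_0=\sqrt{1-b_0^2}$ and $z_0=(a_0,b_0)$, and define
$$M=\limsup_{z\to z_0,\ s>0}\frac{\psi_H^*(z)-Q(z)}{s^2}.$$

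First take $v\perp z$ with $|v|^2=s$. The points $z\pm v$ lie on the unit circle, where $\psi_H^*=Q=0$. Lemma 9 and (12) give $\psi_H^*(z)-Q(z)\le O(s^2)$. So $M<\infty$.

Next choose $\kappa>0$ with
$$\frac{a_0}{1+a_0}<2\kappa(1-a_0)<\frac12.\tag{13}$$
Put $\mu=\kappa s$ and $v=t\,(b,\mu-a)$, with $t>0$ chosen so that $|v|^2=s/2$. Then $v\perp z-(\mu,0)$, so $z\pm v$ lie on a circle centered at $(\mu,0)$. Its radius $\lambda$ satisfies
$$(1-\mu)^2-\lambda^2=s\big(\tfrac12-2\kappa(1-a)\big)>0$$
for $z$ near $z_0$. Thus Lemma 9 applies.

As $z\to z_0$, we have $z\cdot v=tb\mu$, $t^2\sim s/2$ and $s(z\pm v)\sim s/2$. If $M$ is finite, (12) therefore gives
$$M\le\frac M4+\frac{a_0\,(a_0-2\kappa b_0^2)}{b_0^3}.$$
The last term is negative by (13), since $b_0^2=(1-a_0)(1+a_0)$. Hence $M<0$, possibly $M=-\infty$.

It follows that $\psi_H^*(a,b_0)<Q(a,b_0)$ for some $a\in(0,a_0)$. Applying Lemma 9 to the points $(\pm a,b_0)$,
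$$\psi_H^*(0,b_0)\le\psi_H^*(a,b_0)+\frac{2a^2}{b_0}<\frac{2(1-b_0^2)}{b_0}.\qquad∎$$

### C. Proof of Theorem 7

The boundary edges of majority join two layers of the cube. We put almost all the entropy on one of these layers. A sign-blind potential then behaves as if both ends of most boundary edges lay in that layer.

**Step 1: The function.** Let $n\ge3$ be odd and $\theta=n^{-1/4}$. Write $\Sigma(\mathbf x)$ for the sum of the coordinates. Let $\omega(\mathbf x)$ be $1$ if $\Sigma(\mathbf x)=1$, $\theta$ if $\Sigma(\mathbf x)=-1$, and $1/n$ otherwise. For small $\varepsilon>0$, put
$$d_+(\mathbf x)=\operatorname{sign}(\Sigma(\mathbf x))\sqrt{1-\varepsilon^2\omega(\mathbf x)^2},\qquad d_-(\mathbf x)=-d_+(-\mathbf x).$$
Let $d$ be the function on $\{-1,1\}^{n+1}$ with sections $d_\pm$. Its state is $(0,b)$, where $b=\varepsilon\,\mathbb E\omega$.

In what follows, implied constants may depend on $n$, but not on $V$. Suppose that two values have entropies $\varepsilon\omega$ and $\varepsilon\omega'$. By (10), their cost is $O(\varepsilon)$ if their signs agree, and
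$$\varepsilon^{-1}(1/\omega+1/\omega')+O(\varepsilon)$$
if their signs differ.

**Step 2: One split.** Fix a prefix $\mathbf y\in\{-1,1\}^{j-1}$, and let $\mathbf Z$ be uniform on $\{-1,1\}^{n-j}$. Put $U=d_+(\mathbf y,1,\mathbf Z)$ and $W_0=d_+(\mathbf y,-1,\mathbf Z)$. Write $u_1=\sqrt{1-\varepsilon^2}$ and $u_2=\sqrt{1-\varepsilon^2\theta^2}$.

The signs of $U$ and $W_0$ differ exactly on the event $P=\{\Sigma(\mathbf y)+\Sigma(\mathbf Z)=0\}$, where $(U,W_0)=(u_1,-u_2)$. On the event $P'=\{\Sigma(\mathbf y)+\Sigma(\mathbf Z)=2\}$, we have $U>0$ and $W_0=u_1$. Let $\pi_{\mathbf y}$ and $\pi'_{\mathbf y}$ be the probabilities of $P$ and $P'$.

Using extra randomness, choose a subevent of each with probability $\min(\pi_{\mathbf y},\pi'_{\mathbf y})$. Define $W$ as follows.

- On the subevent of $P$, set $W=-u_1$.
- On the subevent of $P'$, set $W=-u_2$ with conditional probability $(u_2-u_1)/u_2=O(\varepsilon^2)$, and $W=u_2$ otherwise.
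- Elsewhere, set $W=W_0$.

Then $|W|$ has the law of $|W_0|$. The two changes to the mean cancel, so $\mathbb EW=\mathbb EW_0$. Replacing $W_0$ by $W$ therefore changes none of the three values of $V$ in the inequality of Definition 2. The cost now satisfies
$$\varepsilon\,\mathbb E\,c(U,W)\le2\pi_{\mathbf y}+\theta^{-1}(\pi_{\mathbf y}-\pi'_{\mathbf y})_++O(\varepsilon^2).\tag{14}$$

**Step 3: Summing over the splits.** Let $q_r$ be the largest atom of a sum of $r$ uniform signs. Then $q_r\le(r+1)^{-1/2}$ and $q_r\sim\sqrt{2/(\pi r)}$.

For a uniform prefix, $\mathbb E\pi_{\mathbf y}=q_{n-1}$. By unimodality, the positive differences between consecutive atoms of $\Sigma(\mathbf Z)$ sum to $q_{n-j}$. Hence $\mathbb E(\pi_{\mathbf y}-\pi'_{\mathbf y})_+\le q_{j-1}q_{n-j}$. Also,
$$\sum_{j=1}^nq_{j-1}q_{n-j}\le\sum_{j=1}^n\frac1{\sqrt{j(n+1-j)}}\le4.$$
Apply Definition 2 with (14) at every prefix, down to the point masses. This gives
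$$\varepsilon\,V(\nu_{d_+(\mathbf X)})\le2nq_{n-1}+4/\theta+O(\varepsilon^2).$$

Negating all the random variables gives the same bound for $d_-$. Since $d_+$ and $d_-$ have the same sign everywhere, joining them costs $O(\varepsilon)$. Therefore
$$b\,V(\nu_{d(\mathbf X)})\le\big(2nq_{n-1}+4n^{1/4}\big)\big(q_n(1+n^{-1/4})+1/n\big)+O(\varepsilon^2).$$
The product tends to $4/\pi$ as $n\to\infty$. Fix $n$ for which it is below $K$, and take $\varepsilon=b/\mathbb E\omega$ small. ∎

### D. Proof of Theorem 8

Put $g(x)=h(1-x)$ and $\alpha=(1-\beta)/\beta>0$. The hypothesis gives $g(x)\sim(A/\beta)x^\beta$. So there is $A'>0$ with
$$2g'(x)\sim A'g(x)^{-\alpha},\qquad\eta_h(b)\sim A'b^{-\alpha}.$$
Fix $k\ge2$. Put $\sigma=(k+1)2^{-k}$ and $a_*=1-2^{1-k}$.

**Step 1: A cheap biased state.** On $\{-1,1\}^k$, let $d$ equal $-(1-x)$ at one vertex, $1-x$ at its $k$ neighbors, and $1-x^2$ elsewhere. Let $(a,b)$ be its state. As $x\to0$, we have $a\to a_*$ and $b\sim\sigma g(x)$. By continuity, $b$ takes every sufficiently small positive value.

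Each of the $k$ edges with a sign change costs $2(1-x)g'(x)$. Every other edge costs at most $xg'(x^2)=o(g'(x))$. By (3),
$$\psi_h^*(a,b)\le\mathcal E(d)\sim k2^{1-k}\sigma^\alpha\,\eta_h(b).$$

**Step 2: Joining it to its reflection.** Let $(U,W)=(1-y,-1+y)$ with probability $\lambda=a/(1-y)$. Otherwise let $U=W=\pm(1-x^2)$ with a fair sign. Then $\mathbb EU=-\mathbb EW=a$, and both entropies equal $\lambda g(y)+(1-\lambda)g(x^2)$.

For small $x$, this entropy is below $b$ at $y=x^2$ and above $b$ at $y=2^{-k}$, and $\lambda<1$ throughout this range. Choose $y$ so that it equals $b$. Then $y\to0$ and $g(y)\sim b/a_*$, so
$$\mathbb E\,c(U,W)=2a\,g'(y)\sim a_*^{1+\alpha}\,\eta_h(b).$$

By (2) and the evenness of $\psi_h^*$,
$$\limsup_{b\to0}\frac{\psi_h^*(0,b)}{\eta_h(b)}\le a_*^{1+\alpha}+k2^{1-k}\sigma^\alpha\le1-2^{1-k}\big(1-k\sigma^\alpha\big).$$
For large $k$ we have $k\sigma^\alpha<1$. Lemma 1 completes the proof. ∎

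## V. Discussion and Conclusion

At low entropy, the two classes of [1] are governed by different isoperimetric profiles. For Shannon entropy, the edge-isoperimetric profile of the cube survives the relaxation in (2), and the induction loses only a bounded amount at every mean. For the Hellinger entropy, the relaxation leaves the Gaussian profile. The resulting loss at the balanced mean cannot be removed by a better solution or by recording further even statistics.

We do not have a closed form for either maximal element on its whole domain, and the constant in Theorem 3 is not optimized. Theorem 7 concerns bounds valid for all functions with values in $(-1,1)$, as in [1]. It does not restrict arguments that use the form $T_\rho f$ of the posterior. A natural next question is whether a potential that records the entropies of the positive and negative parts separately can prove $\Gamma_H(0,b)=2(1-b^2)/b$.
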